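# Optimal complexity bounds of a trust-region method for convex smooth unconstrained multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many iterations the multiobjective trust-region method of Villacorta et al. needs to bring the Pareto criticality measure below $\epsilon$. Garmanjani stated bounds of $\mathcal O(\epsilon^{-1})$ and $\mathcal O(\log\epsilon^{-1})$ for convex and strongly convex components. An example with two quadratics shows that these bounds do not hold for all the steps the method admits. We then choose the steps, model Hessians and parameters so that better bounds hold, while keeping the form of the model, the acceptance test, the radius update and the sufficient decrease condition. If the components are convex with Lipschitz gradients and their pointwise maximum has a minimizer, $\mathcal O(\epsilon^{-1/2})$ iterations suffice. If their $p$-th derivatives are also Lipschitz and are used in the step, the bound is $\mathcal O(\epsilon^{-2/(3p+1)})$. These orders are optimal for deterministic methods in high dimension. For $\mu$-strongly convex components with $L$-Lipschitz gradients, a restarted first-order version, initialized with one secant quotient, needs $\mathcal O(\sqrt{L/\mu}\,\log\epsilon^{-1})$ iterations. No problem constant has to be known. Auxiliary subproblems are assumed to be solved exactly.

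**Keywords:** trust-region methods, multiobjective optimization, worst-case complexity, acceleration, level methods

**AMS Subject Classification (2020):** 90C25, 90C29, 90C30, 90C60

## 1 Introduction

A multiobjective problem asks for a point at which several competing objectives cannot all be improved. One can look for such a point by minimizing a weighted sum with weights fixed in advance. One can also use a descent method whose subproblems determine the weights along the way, such as steepest descent [1] or the extension [2] of the classical trust-region method [3].

We consider the problem

$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x)),\tag{1}$$

where each $f_i$, $i\in I:=\{1,\dots,m\}$, is smooth and convex. Our subject is the worst-case complexity (WCC), counted in iterations and evaluations, of finding a point whose criticality measure $\omega$, defined in (2), is at most $\epsilon$. When $m=1$, $\omega$ is the norm of the gradient.

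For one convex objective with Lipschitz gradient, classical trust-region methods have a WCC of $\mathcal O(\epsilon^{-1})$ for the function gap and for the gradient norm [4, 5, 6]. With a Lipschitz Hessian, the bound for the gap improves to $\mathcal O(\epsilon^{-1/2})$ [7, 8]. The best trust-region bound we know is $\mathcal O(\epsilon^{-2/7})$ up to logarithmic factors [9]. It concerns one objective, uses known problem constants, and centers its subproblems at extrapolated points. Outside the trust-region family, the gradient norm can be reduced at the optimal cost $\mathcal O(\epsilon^{-1/2})$ (see [10] and its references), and the exponent $2/(3p+1)$ for methods of order $p$ is obtained in [11, 12].

For several convex objectives, steepest descent reduces $\omega$ in $\mathcal O(\epsilon^{-1})$ iterations [13]. A merit function decays like $\mathcal O(k^{-2})$ under an accelerated gradient method [14] and like $o(k^{-2})$ under a regularized Newton method [15]. Accelerated methods for the function gap of $\max_i f_i$ are given in [16, Section 2.3] and [17]. Single-objective bounds can also be transferred to $\omega$ through a fixed weighted sum [18]. The accelerated bounds obtained in that way depend on the distance to a minimizer of the sum, which need not exist under our assumptions.

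The method of [2], called TRMP, has a WCC of $\mathcal O(\epsilon^{-2})$ without convexity [19]. The work closest to ours is that of Garmanjani [20]. Its main results, Theorems 3.2 and 4.2, state bounds of $\mathcal O(\epsilon^{-1})$ and $\mathcal O(\log\epsilon^{-1})$ for TRMP under convexity and strong convexity. We first show that, for $m=2$, the assumptions of [20] allow runs of nearly $\epsilon^{-2}$ iterations. A smaller exponent therefore requires a more specific step.

We then construct an instance of TRMP with a WCC of $\mathcal O(\epsilon^{-1/2})$. It needs convex components with Lipschitz gradients and a minimizer of $\max_i f_i$, but not the bounded level set assumed in [20]. If Lipschitz derivatives of order $p$ are also available, the bound is $\mathcal O(\epsilon^{-2/(3p+1)})$. For $p=2$ this is the exponent of [9], now for any number of objectives, without logarithmic factors and without known constants. The exponents themselves are familiar from single-objective optimization. What is new, as far as we know, is that they are attained for $\omega$ by a monotone ratio-test trust-region method in which every trial step gives a Cauchy-type decrease of the model at the current iterate.

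Several ingredients are borrowed. We project onto level sets of lower models, as in level methods [21] and their accelerated versions [22, 23]. A rejected step is followed by a correction in the spirit of Fletcher [24]. The correction comes from a regularized Taylor model [17], and we use the gradients at the corrected point, as in [25]. Replacing a parameter search by an amortized count of increases and decreases follows [26]. Our shrinking balls play the role of recursive or accumulative regularization [27, 10].

Section 2 contains the counterexample and the algorithm. Section 3 treats the convex case, including a lower bound, and Section 4 treats the strongly convex case. Section 5 concludes.

**Notation.** Norms are Euclidean or induced by the Euclidean norm, and $B(a;r)$ is the closed ball with center $a$ and radius $r$. Logarithms are in base 2. In bounds that display all the problem constants, $\mathcal O(\cdot)$ hides a factor depending only on $p$.

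## 2 TRMP algorithm and the choice of its steps

The criticality measure is

$$\omega(x):=-\min_{\|d\|\le1}\max_{i\in I}\nabla f_i(x)^\top d.\tag{2}$$

It is nonnegative and vanishes exactly at Pareto critical points [1]. We call $x$ *$\epsilon$-Pareto critical* if $\omega(x)\le\epsilon$. Define

$$\phi(x):=\max_{i\in I}f_i(x),\qquad \ell_x(z):=\max_{i\in I}\{f_i(x)+\nabla f_i(x)^\top(z-x)\}.$$

TRMP works with the model $m_k(d):=\ell_{x_k}(x_k+d)+\frac12d^\top H_kd$, where $H_k$ is symmetric.

**Algorithm 2.1 (TRMP [2], as stated in [20])**

Choose $x_0$, $\Delta_0>0$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1<\gamma_3$. For $k=0,1,\dots$:

**Step 1.** Select $H_k$ and a step $d_k$ with $\|d_k\|\le\Delta_k$.

**Step 2.** Compute
$$\rho_k=\frac{\phi(x_k)-\phi(x_k+d_k)}{m_k(0)-m_k(d_k)}.$$
Set $x_{k+1}=x_k+d_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.

**Step 3.** Take $\Delta_{k+1}$ in $[\Delta_k,\gamma_3\Delta_k)$ if $\rho_k\ge\eta_2$, in $[\gamma_2\Delta_k,\Delta_k]$ if $\eta_1\le\rho_k<\eta_2$, and in $[\gamma_1\Delta_k,\gamma_2\Delta_k]$ otherwise.

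The requirements on Step 1 in [20, Assumptions 2.3 and 2.4] are that, for some $\kappa\in(0,1)$ and all $k$,

$$\sup_k\|H_k\|<\infty,\qquad m_k(0)-m_k(d_k)>\kappa\,\omega(x_k)\min\Big\{\frac{\omega(x_k)}{1+\|H_k\|},\Delta_k\Big\}.\tag{3}$$

Under these requirements alone, convexity does not improve the nonconvex exponent.

**Proposition 2.1** *Let $f_{1,2}(\xi,\zeta)=\frac12(\xi\pm2)^2+\frac12\zeta^2$. For all admissible $\eta_1,\eta_2,\gamma_1,\gamma_2,\gamma_3$ and $\kappa$, there is a run of Algorithm 2.1 that satisfies (3), accepts every step, and has*

$$\omega(x_k)=\frac1{\sqrt{k+1}\,\log(k+2)},\qquad \phi(x_k)-\min\phi>2\qquad\text{for all }k.$$

**Proof.** We have $\phi(\xi,\zeta)=2+2|\xi|+\frac12(\xi^2+\zeta^2)$ and $\max_i\nabla f_i^\top d=\xi d_1+2|d_1|+\zeta d_2$. Hence $\omega(\xi,\zeta)=|\zeta|$ whenever $|\xi|\le2$. Let $x_k=(\xi_k,\zeta_k)$, where

$$\zeta_k=\frac1{\sqrt{k+1}\,\log(k+2)},\qquad \xi_0=2,\qquad \xi_{k+1}=\xi_k-\frac{\zeta_k^2}4.$$

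Grouping the indices with $2^l\le k+2<2^{l+1}$ gives $\sum_k\zeta_k^2\le\sum_{l\ge1}2/l^2<4$. So $\xi_k\in(1,2]$, which gives the two displayed claims.

Take $H_k=\mathrm{Id}$, $\Delta_k=2$ and $d_k=x_{k+1}-x_k$. Then $\|d_k\|<2$ and $m_k(d)=\phi(x_k+d)$. Thus $\rho_k=1$, and the radius may be kept. Finally,

$$m_k(0)-m_k(d_k)>2(\xi_k-\xi_{k+1})=\omega(x_k)^2/2,$$

which implies (3). ■

The example satisfies all the assumptions of [20], yet it needs at least a multiple of $\epsilon^{-2}/\log^2\epsilon^{-1}$ iterations. The discrepancy comes from [20, Lemma 3.1], which asserts that $\omega(x)$ is the norm of a subgradient of $\phi$. In fact $\omega$ involves all the gradients, while $\partial\phi$ involves only the active ones. At the point $(1,0)$ above, $\omega=0$ and $\partial\phi=\{(3,0)\}$. We use no result of [20] below.

Our assumptions are as follows.

**Assumption 2.1** *Each $f_i$ is convex with an $L$-Lipschitz gradient, and the set $X_*$ of minimizers of $\phi$ is nonempty. We write $\phi_*=\min\phi$.*

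**Assumption 2.2** *For a given integer $p\ge1$, each $f_i$ has an $L_p$-Lipschitz $p$-th derivative.*

For $p=1$ the second assumption follows from the first. Assumption 2.1 gives

$$\ell_x(z)\le\phi(z)\le\ell_x(z)+\tfrac L2\|z-x\|^2.\tag{4}$$

Let $T_{i,y}$ be the Taylor polynomial of order $p$ of $f_i$ at $y$. By Assumption 2.2, the inequalities

$$|f_i(z)-T_{i,y}(z)|\le M\|z-y\|^{p+1},\qquad\|\nabla f_i(z)-\nabla T_{i,y}(z)\|\le M\|z-y\|^p\qquad(i\in I)\tag{5}$$

hold whenever $M\ge L_p$. Both assumptions are in force in all the lemmas below.

Since $\omega$ does not control $\phi-\phi_*$, we monitor a stronger measure that is standard in composite optimization [28]:

$$\chi(x,t):=\frac1t\Big(\phi(x)-\min_{\|d\|\le t}\ell_x(x+d)\Big),\qquad t>0.$$

**Lemma 2.1** *The function $\chi(x,\cdot)$ is nonincreasing and is bounded below by $\omega(x)$. Moreover, for all $w\in\mathbb R^n$,*

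$$\phi(x)-\phi(w)\le\chi(x,t)\max\{t,\|w-x\|\}.\tag{6}$$

**Proof.** Monotonicity follows from the convexity of $\ell_x$ and $\ell_x(x)=\phi(x)$. The lower bound follows from $\ell_x(x+d)\le\phi(x)+\max_i\nabla f_i(x)^\top d$. With $t'=\max\{t,\|w-x\|\}$, we have

$$\phi(x)-\phi(w)\le\phi(x)-\ell_x(w)\le t'\chi(x,t')\le t'\chi(x,t).\qquad■$$

We now describe our instance of TRMP. Its parameters are $\eta_1=\eta_2=\gamma_1=\gamma_2=\frac12$ and $\gamma_3=5$. We write $x$ and $\Delta$ for the current iterate and radius, and we keep estimates $\sigma$ of $L$ and $M$ of $L_p$. Every iteration is one call of the following procedure.

**Procedure Trial$(z,\theta)$.** The input must satisfy

$$\theta>0,\qquad\|z-x\|\le\Delta,\qquad\ell_x(z)\le\phi(x)-\theta.\tag{7}$$

Set $d_k=z-x$ and $H_k=h\,\mathrm{Id}$, where

$$h=\min\Big\{\sigma,\ \frac{2(\phi(x)-\theta-\ell_x(z))}{\|z-x\|^2}\Big\},$$

and compute $\rho_k$. If $\phi(z)>\ell_x(z)+\frac\sigma2\|z-x\|^2$, double $\sigma$. If $\rho_k\ge\frac12$, set $x\leftarrow z$ and $\Delta\leftarrow4\Delta$. If $\rho_k<\frac12$, set $\Delta\leftarrow\Delta/2$.

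The iterations are grouped into *stages*. A stage tries to minimize $\phi$ to accuracy $\delta$ on a ball $\Omega$ of radius $r$ that contains $x$. This ball is distinct from the trust region. The stage keeps an auxiliary point $v\in\Omega$, toward which steps are taken, and the sum $b$ of the squared displacements of $v$.

**Procedure Project$(C)$.** If $C=\emptyset$, report *solved*. Otherwise let $v^+$ be the projection of $v$ onto $C$, and set $b\leftarrow b+\|v^+-v\|^2$ and $v\leftarrow v^+$. If now $b>r^2$, report *solved*.

A stage consists of *rounds* of at most two iterations each. Any report ends the round immediately. The number $s>0$ below is the current target for $\chi$.

**Algorithm 2.2 (One round)**

**Step 1: Test of the ball.** Set $g=\max\{\omega(x),s\}$ and $t=\min\{r,g/(8\sigma)\}$. Let $w^C$ minimize $\ell_x$ on $\Omega\cap B(x;t)$. If $\ell_x(w^C)>\phi(x)-tg/8$, report *too small*.

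**Step 2: Cauchy step.** Set $\hat t=\min\{t,\Delta\}$ and $\tau=\min\{1,\Delta/(4r)\}$. If $\hat tg/16\ge\tau\delta$, call Trial$\big(x+\frac{\hat t}{t}(w^C-x),\ \hat tg/16\big)$ and end the round.

**Step 3: Level step.** Let $W=\{w\in\Omega:\ell_x(w)\le\phi(x)-\delta\}$ and call Project$(W)$. Set $y=x+\tau(v-x)$ and call Trial$(y,\tau\delta)$. If the step is accepted, end the round.

**Step 4: Correction.** With the same $\tau$, let $Y=\{x+\tau(w-x):w\in W\}$ and compute

$$z\in\arg\min_{u\in Y}\Big\{\max_{i\in I}T_{i,y}(u)+\frac{4M}{p+1}\|u-y\|^{p+1}\Big\}.\tag{8}$$

Call Trial$(z,\tau\delta)$. If the step is accepted, end the round.

**Step 5: Cut.** If (5) fails for these $y$, $z$ and $M$, double $M$. Otherwise call Project$(\{w\in W:\ell_z(w)\le\phi(x)-\delta\})$.

An *attempt* is a sequence of stages on shrinking balls, starting from a ball $B(a;\bar r)$. An *epoch* is a sequence of attempts with a common target $s$.

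**Algorithm 2.3 (TRMP with level steps)**

**Step 0: Initialization.** Choose $x_0$, $\Delta_0>0$ and $M_0>0$, and decide whether to use restarts. Set $s_0=\chi(x_0,\Delta_0)$. If $s_0=0$, stop, since $x_0\in X_*$. Define
$$\sigma_0=s_0/\Delta_0,\qquad s_j=2^{-j}s_0,\qquad\nu_j=2^{-j}\Delta_0.$$
Set $x=a=x_0$, $\Delta=\bar r=\Delta_0$, $\sigma=\sigma_0$, $M=M_0$ and $j=0$.

**Step 1: New epoch.** Set $j\leftarrow j+1$ and $s=s_j$. If restarts are used, set $a=x$ and $\bar r=\nu_j$.

**Step 2: New attempt.** Set $\Omega=B(a;\bar r)$, $r=\bar r$ and $\delta=s\bar r/32$.

**Step 3: New stage.** Let $v$ be the center of $\Omega$, and set $b=0$.

**Step 4: Rounds.** If $\chi(x,\nu_j)\le s_j$, go to Step 1. Otherwise perform one round.

- If it reports *too small*, double $\bar r$ and go to Step 2.
- If it reports *solved*, set $\Omega\leftarrow\frac12(x+\Omega)$, $r\leftarrow r/2$ and $\delta\leftarrow\delta/3$, and go to Step 3.
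- If there is no report, repeat Step 4.

Only Trial changes $x$ and $\Delta$. In particular, neither is reset when a stage, attempt or epoch begins.

**Remark 2.1** Each iteration evaluates $F$ and its derivatives of order at most $p$ at one new point. The auxiliary problems need no evaluations, and we do not count their arithmetic cost. For $p\le2$ they are all convex. For larger $p$, our proofs use only first-order stationarity in (8).

**Remark 2.2** Lipschitz constants can always be enlarged, so from now on we take

$$L\ge\sigma_0,\qquad L_p\ge M_0.\tag{9}$$

By (4) and (5), $\sigma$ is doubled only while $\sigma<L$, and $M$ only while $M<L_p$. Hence $\sigma_0\le\sigma\le2L$ and $M\le2L_p$, and the total number of doublings is at most $\log(2L/\sigma_0)+\log(2L_p/M_0)$. We keep $L$ and $L_p$ separate even for $p=1$, because $L$ will enter Theorems 3.1 and 4.1 only through logarithms.

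The next two lemmas record the basic properties of the construction.

**Lemma 2.2** *In a call of Trial$(z,\theta)$ that satisfies (7), we have $m_k(0)-m_k(d_k)\ge\theta$. If the step is accepted, $\phi$ decreases by at least $\theta/2$. If it is rejected and $\sigma$ is not doubled, then $\phi(z)>\phi(x)-\theta/2$.*

**Proof.** We have $m_k(0)=\phi(x)$, and the choice of $h$ gives

$$m_k(d_k)=\min\{\ell_x(z)+\tfrac\sigma2\|z-x\|^2,\ \phi(x)-\theta\}.$$

This proves the first two claims. In the last case, $\rho_k<1$ yields $m_k(d_k)<\phi(z)\le\ell_x(z)+\frac\sigma2\|z-x\|^2$. So $m_k(d_k)=\phi(x)-\theta$, and the claim is the inequality $\rho_k<\frac12$. ■

**Lemma 2.3** *The following hold in every stage of epoch $j$.*

*(i) We have $x,v\in\Omega\subset B(a;\bar r)$ and $\bar r\ge\nu_j$. Every call of Trial satisfies (7).*

*(ii) When "solved" is reported, $\phi(x)-\min_\Omega\phi<\delta$.*

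*(iii) In the first stage of an attempt, $\phi(x)-\min_\Omega\phi\le4sr=128\delta$. In later stages, $\phi(x)-\min_\Omega\phi\le3\delta\le sr/16$.*

**Proof.** (i) Every trial point is a convex combination of $x$ and a point of $\Omega$. Also, $x\in\frac12(x+\Omega)\subset\Omega$ whenever $x\in\Omega$. The inclusions follow by induction, and $\bar r\ge\nu_j$ holds by construction.

The Cauchy trial point $z^C$ satisfies, by the convexity of $\ell_x$,

$$\|z^C-x\|\le\hat t\le\Delta,\qquad\ell_x(z^C)\le\phi(x)-\hat tg/8.\tag{10}$$

The other trial points have the form $u=x+\tau(w-x)$ with $w\in W$. Hence $\ell_x(u)\le\phi(x)-\tau\delta$. Moreover $\|u-x\|\le2\tau r$, which is at most half the radius at the start of the round. Thus (7) holds even after one rejection.

(ii) Suppose that $w\in\Omega$ and $\phi(w)\le\phi(x)-\delta$ at the time of the report. Since $\phi$ never increases along the iterates, (4) shows that $w$ belongs to every set passed to Project in this stage. These closed convex sets are therefore nonempty, and each projection satisfies

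$$\|v^+-v\|^2\le\|v-w\|^2-\|v^+-w\|^2.$$

As $v$ starts at the center of $\Omega$, summation gives $b\le r^2$. This contradicts the report.

(iii) The iterate $\bar x$ at which the epoch starts satisfies $\chi(\bar x,2\nu_j)\le2s$. It lies in $B(a;\bar r)$ throughout the epoch. By (6), for every $w\in B(a;\bar r)$,

$$\phi(x)-\phi(w)\le\phi(\bar x)-\phi(w)\le2s\max\{2\nu_j,2\bar r\}=4s\bar r.$$

In a later stage, the bound $3\delta$ follows from (ii), because the balls are nested. After $l\ge1$ contractions, $3\delta=\frac3{32}(\frac23)^lsr\le sr/16$. ■

We can now verify that the method belongs to the class considered in [20].

**Theorem 2.1** *Let Assumptions 2.1 and 2.2 and convention (9) hold. In every round that passes the test of Step 1,*

$$r\ge t\ge\frac g{36L}.\tag{11}$$

*Algorithm 2.3 is an instance of Algorithm 2.1 with $0\preceq H_k\preceq2L\,\mathrm{Id}$, and it satisfies (3) with $\kappa=1/(600\max\{1,L\})$.*

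**Proof.** If $t=g/(8\sigma)$, then (11) follows from $\sigma\le2L$. If $t=r$, the test and (4) give

$$\frac{rg}8-\frac{Lr^2}2\le\phi(x)-\phi(w^C)\le\phi(x)-\min_\Omega\phi.$$

We apply Lemma 2.3(iii). In the first stage of an attempt, $s=\sigma_0\nu_j\le Lr$, so the right side is at most $4Lr^2$ and $g\le36Lr$. In later stages the right side is at most $rg/16$, so $g\le8Lr$. This proves (11).

Every call of Trial in the round has $\theta\ge\hat tg/16$. Its radius $\Delta_k$ is at most the radius at the start of the round. By Lemma 2.2 and (11),

$$m_k(0)-m_k(d_k)\ge\frac g{16}\min\Big\{\frac g{36L},\Delta_k\Big\}.$$

Since $g\ge\omega(x_k)$, $g>0$ and $16\cdot36<600$, the decrease condition in (3) follows. Finally, $0\le h\le\sigma\le2L$, the pair $(H_k,d_k)$ is fixed before the trial point is evaluated, and Trial obeys Steps 2 and 3 of Algorithm 2.1. ■

## 3 WCC of the algorithm under convexity

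We first bound $\bar r$, then the length of a stage, and finally add up over the stages. The first lemma shows that an attempt cannot fail if its initial ball contains a minimizer well inside it. This remains true even if the later balls exclude that minimizer.

**Lemma 3.1** *An attempt with $\bar r\ge2\operatorname{dist}(a,X_*)$ never reports "too small". Hence any value of $\bar r$ produced by doubling is less than $4\operatorname{dist}(a,X_*)$.*

**Proof.** Number the stages of the attempt by $l=0,1,\dots$, with data $\Omega_l,r_l,\delta_l$. Let $c_0$ be the point of $X_*$ closest to $a$. If stage $l$ is solved at the iterate $x$, set $c_{l+1}=\frac12(x+c_l)$. By induction, $B(c_l;r_l/2)\subset\Omega_l$.

Let $E_l=\phi(c_l)-\min_{\Omega_l}\phi$, so that $E_0=0$. Convexity, the inclusion $\Omega_{l+1}\subset\Omega_l$ and Lemma 2.3(ii) give $E_{l+1}\le\frac12(E_l+\delta_l)$. Dividing by $r_{l+1}=r_l/2$ and summing, we obtain

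$$\frac{E_l}{r_l}\le\sum_{q<l}\frac{\delta_q}{r_q}\le\frac s{32}\sum_{q\ge0}\Big(\frac23\Big)^q\le\frac s4.\tag{12}$$

Consider a round of stage $l$, and drop the index. We claim that $\chi(x,t/2)\ge g$. If $g=\omega(x)$, this follows from Lemma 2.1. Otherwise $g=s$ and $t\le s/\sigma_0=\nu_j$. As the epoch has not ended, $\chi(x,t/2)\ge\chi(x,\nu_j)>s$.

Hence there is $u$ with $\|u\|\le1$ and $\ell_x(x+\frac t2u)\le\phi(x)-tg/2$. Set

$$w=x+\frac t{2r}\Big(c+\frac r2u-x\Big)=\frac12\Big(x+\frac t2u\Big)+\frac12\Big(x+\frac tr(c-x)\Big).$$

Since $c+\frac r2u\in\Omega$ and $t\le r$, the first expression shows that $w\in\Omega\cap B(x;t)$. The second expression, together with (4) and (12), gives

$$\ell_x(w)\le\phi(x)-\frac{tg}4+\frac t{2r}\big(\phi(c)-\phi(x)\big)\le\phi(x)-\frac{tg}4+\frac{ts}8\le\phi(x)-\frac{tg}8.$$

So the test is passed. ■

Call a round *exceptional* if it doubles $\sigma$ or $M$. A round that is not exceptional and makes no report is *successful* if it accepts a step, and *null* otherwise. The next lemma shows that null rounds also make progress, by moving $v$.

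**Lemma 3.2** *A null round reaches the projection in Step 5, and that projection satisfies*

$$M\big(5\tau\|v^+-v\|\big)^{p+1}>\frac{\tau\delta}2.\tag{13}$$

**Proof.** If a Cauchy step does not double $\sigma$, then (10) and $\hat t\le g/(8\sigma)$ give $\phi(z^C)\le\phi(x)-\hat tg/16$. By Lemma 2.2, the step is accepted. A null round therefore consists of rejections in Steps 3 and 4, followed by the projection in Step 5. In particular, (5) holds, and Lemma 2.2 gives

$$\phi(z)>\phi(x)-\tau\delta/2.\tag{14}$$

Let $u=x+\tau(v^+-x)\in Y$, $e=\|z-y\|$ and $q=\|u-y\|=\tau\|v^+-v\|$. The directional derivative of the objective in (8) at $z$ along $u-z$ is nonnegative. Hence some index $i$ attaining $\max_{i'}T_{i',y}(z)$ satisfies

$$\nabla T_{i,y}(z)^\top(u-z)\ge4Me^{p-1}(z-y)^\top(z-u)\ge4Me^p(e-q).$$

For this index, (5) gives $f_i(z)\ge\phi(z)-2Me^{p+1}$. Using (5) again, with $\|u-z\|\le e+q$, we get

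$$\begin{aligned}\ell_z(u)&\ge f_i(z)+\nabla f_i(z)^\top(u-z)\\&\ge\phi(z)-2Me^{p+1}+4Me^p(e-q)-Me^p(e+q)\\&=\phi(z)-Me^p(5q-e)\ \ge\ \phi(z)-M(5q)^{p+1}.\end{aligned}$$

The last inequality is checked separately for $e\ge5q$ and $e<5q$. On the other hand, by convexity and the definition of $v^+$,

$$\ell_z(u)\le(1-\tau)\ell_z(x)+\tau\ell_z(v^+)\le\phi(x)-\tau\delta.$$

Combining these two estimates with (14) gives (13). ■

A successful round with a large radius lowers $\phi$ substantially. A null round with a small radius moves $v$ far. The remaining successful and null rounds push the radius toward the value that balances these two effects. To make this precise, set $\alpha=2/(3p+1)$ and define, for each stage,

$$N=\max\Big\{1,\Big(\frac{L_pr^{p+1}}\delta\Big)^{\alpha}\Big\},\qquad\Delta_*=\frac{4r}N,\qquad V=\Big|\log\frac\Delta{\Delta_*}\Big|.$$

These quantities are used only in the analysis.

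**Lemma 3.3** *Every stage is finite. If it has $K$ rounds, of which $K_e$ are exceptional, then*

$$K\le V_{\rm start}-V_{\rm end}+3(1425N+K_e),\tag{15}$$

*where $V_{\rm start}$ and $V_{\rm end}$ are the values of $V$ at the start and end of the stage.*

**Proof.** Consider any finite initial sequence of $K$ rounds of the stage. We classify them by the radius $\Delta$ at their start.

*(a) Successful rounds with $\Delta>\Delta_*/4$.* Here $\tau\ge1/(4N)$. Every call of Trial has $\theta\ge\tau\delta$, so $\phi$ decreases by at least $\delta/(8N)$. By Lemma 2.3(iii), there are at most $1024N$ such rounds.

*(b) Null rounds with $\Delta<4\Delta_*$.* Here $\tau\le4/N$. From (13), $M\le2L_p$ and $\delta/L_p\ge r^{p+1}N^{-(3p+1)/2}$, we obtain

$$\|v^+-v\|^{p+1}>\frac\delta{4\cdot5^{p+1}L_p\tau^p}\ge\frac{\delta N^p}{20^{p+1}L_p}\ge\Big(\frac r{20\sqrt N}\Big)^{p+1}.$$

Each such round increases $b$ by more than $r^2/(400N)$ and leaves $b\le r^2$. So there are at most $400N$ of them.

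*(c) Exceptional rounds and rounds with a report.* There are at most $K_e+1$ of these.

*(d) All other rounds.* A successful round multiplies $\Delta$ by 2 or 4, and in this class it starts with $\Delta\le\Delta_*/4$. A null round divides $\Delta$ by 4, and in this class it starts with $\Delta\ge4\Delta_*$. In both cases $V$ decreases by at least 1.

No round increases $V$ by more than 2. Let $K'\le1425N+K_e$ be the number of rounds in classes (a)–(c). Then $V_{\rm end}\le V_{\rm start}-(K-K')+2K'$, which gives (15). Since $V\ge0$, and $K_e$ is bounded by Remark 2.2, the stage is finite. ■

**Lemma 3.4** *Every epoch is finite. If $\bar r\le R_j$ throughout epoch $j$, then the number of iterations in epochs $1,\dots,J$ is*

$$\mathcal O\Bigg(\sum_{j=1}^J\Big[\Big(\frac{L_pR_j^p}{s_j}\Big)^\alpha+\log^2\frac{2LR_j}{s_j}\Big]+\log\frac{2L_p}{M_0}\Bigg).\tag{16}$$

**Proof.** By Lemma 3.1, a finite bound $R_j$ exists for each epoch. Put $\lambda_j=\log(2LR_j/s_j)$. Since $\bar r\ge\nu_j\ge s_j/L$, we have $\lambda_j\ge1$, and epoch $j$ has at most $\lambda_j$ attempts. Every stage of an attempt, except possibly the last, contains a round that passes the test. By (11), it has $r\ge s_j/(36L)$. Hence an attempt has $\mathcal O(\lambda_j)$ stages, and the epoch has $\mathcal O(\lambda_j^2)$ stages. By Lemma 3.3, the epoch is finite.

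We sum (15) over all stages and estimate the three contributions.

*The terms $N$.* In stage $l$ of an attempt,

$$r=2^{-l}\bar r,\qquad\delta=\frac{3^{-l}s_j\bar r}{32},\qquad\frac{L_pr^{p+1}}\delta=32\Big(\frac3{2^{p+1}}\Big)^l\frac{L_p\bar r^p}{s_j}.\tag{17}$$

We have $3/2^{p+1}\le3/4$, and $\bar r$ doubles between attempts. Summing two geometric series shows that the values of $N$ in epoch $j$ add up to $\mathcal O((L_pR_j^p/s_j)^\alpha+\lambda_j^2)$.

*The terms $V$.* These telescope, apart from the initial value and the jumps caused by changes of $\Delta_*$. In the very first stage $r\in\{\Delta_0/2,\Delta_0\}$, so $V_{\rm start}\le2+\log N=\mathcal O(N)$. Since $\alpha(p+1)\le1$, the jump from a stage with data $(r,\delta)$ to one with data $(r',\delta')$ is at most

$$2|\log(r'/r)|+|\log(\delta'/\delta)|.$$

Within an attempt this is $\mathcal O(1)$. By (17), both $|\log(r/\nu_j)|$ and $|\log(\delta/(s_j\nu_j))|$ are $\mathcal O(\lambda_j)$ throughout epoch $j$. A jump between attempts is thus $\mathcal O(\lambda_j)$, and a jump between epochs is $\mathcal O(\lambda_j+\lambda_{j+1})$. All jumps together contribute $\mathcal O(\sum_{j\le J}\lambda_j^2)$.

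*The terms $K_e$.* By Remark 2.2 and $R_1/s_1\ge1/\sigma_0$, their sum is at most $\lambda_1+\log(2L_p/M_0)$.

Each round has at most two iterations, so (16) follows. ■

We are ready for the main result. If $\epsilon\ge s_0$, then $x_0$ is already $\epsilon$-Pareto critical, so we consider $\epsilon<s_0$. Define

$$R=\max\{\Delta_0,\operatorname{dist}(x_0,X_*)\},\qquad D=\max\Big\{\Delta_0,\sup_{\phi(x)\le\phi(x_0)}\operatorname{dist}(x,X_*)\Big\}.$$

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 and convention (9) hold, and let $0<\epsilon<s_0$. Algorithm 2.3 without restarts reaches an iterate $x_k$ with*

$$\omega(x_k)\le\epsilon\qquad\text{and}\qquad\phi(x_k)-\phi_*\le5R\epsilon$$

*after a total number of iterations, accepted or rejected, of*

$$\mathcal O\Bigg(\Big(\frac{L_pR^p}\epsilon\Big)^{\frac2{3p+1}}+\log^3\frac{2LR}\epsilon+\log\frac{2L_p}{M_0}\Bigg).\tag{18}$$

*The hidden constant depends only on $p$. If $D<\infty$, the same statement holds for the algorithm with restarts, with $D$ in place of $R$.*

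**Proof.** Without restarts, $a=x_0$ throughout, and Lemma 3.1 gives $\bar r\le4R$. Let $J$ be the first index with $s_J\le\epsilon$. Then $s_J>\epsilon/2$. Since $s_0=\sigma_0\Delta_0\le LR$, we also have $J\le\log(2LR/\epsilon)$ and $LR/\epsilon>1$.

Apply Lemma 3.4 with $R_j=4R$. The power terms in (16) form a geometric series with sum $\mathcal O((L_pR^p/\epsilon)^\alpha)$. Each of the $J$ squared logarithms is at most $\log^2(16LR/\epsilon)$. This gives (18).

At the end of epoch $J$ we have $\omega(x)\le\chi(x,\nu_J)\le\epsilon$. Moreover $x\in B(x_0;4R)$, so $\operatorname{dist}(x,X_*)\le5R$. The bound on the gap follows from (6).

With restarts, $a$ is always an iterate. Then $\bar r\le4D$ and $\operatorname{dist}(x,X_*)\le D$, and the same argument applies. ■

Replacing $\epsilon$ by $\epsilon/\max\{1,5R\}$ gives the following counterpart of [20, Corollaries 3.1 and 3.2].

**Corollary 3.1** *Under Assumption 2.1, Algorithm 2.3 with $p=1$ and without restarts finds an $\epsilon$-Pareto critical iterate with $\phi(x_k)-\phi_*\le\epsilon$ in $\mathcal O(\epsilon^{-1/2})$ iterations. If the Hessians are also Lipschitz, the choice $p=2$ does so in $\mathcal O(\epsilon^{-2/7})$ iterations.*

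The leading term of (18) cannot be improved. Lower bounds with this exponent are known for one objective [29, 30]. We include a proof, by the chain and rotation technique (see [31]), to show that the bound persists for $\omega$ even when the radius of the whole level set is prescribed, as it is in [20].

**Theorem 3.2** *For each $p\ge1$ there is $c_p>0$ with the following property. Let $m,T\ge1$ and $n\ge2T$ be integers, and let $L_p,\bar D>0$. Consider a deterministic method that starts at $y_0=0$ and chooses each $y_j$ from the values and derivatives of $F$ at earlier points. There is a problem satisfying Assumptions 2.1 and 2.2, with $\{x:\phi(x)\le\phi(0)\}\subset B(x_*;\bar D)$ for some $x_*\in X_*$, such that*

$$\omega(y_j)\ge c_pL_p\bar D^p\,T^{-(3p+1)/2},\qquad j=0,\dots,T-1.$$

**Proof.** Write $(t)_+=\max\{t,0\}$. Let $\psi$ be the convolution of $(|t|-\frac14)_+$ with an even smooth probability density supported in $[-\frac18,\frac18]$. Then $\psi$ is smooth, even and convex, and it vanishes on $[-\frac18,\frac18]$. Also $\psi(t)\ge(|t|-\frac14)_+$, with equality for $|t|\ge\frac38$.

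Given orthonormal vectors $u_1,\dots,u_T$, put $\xi_l=u_l^\top x$ and $P=T^{3/2}$, and define

$$f(x)=T\psi\Big(1-\frac{\xi_1}T\Big)+\sum_{l=1}^{T-1}\psi(\xi_l-\xi_{l+1})+8P\,\psi\Big(\frac{\|x\|}{8P}\Big).$$

This function is smooth, convex and nonnegative.

For each $q\ge2$, its $q$-th derivative is bounded by a constant $K_q$ independent of $T$, $n$ and the vectors $u_l$. By polarization, it suffices to check this along a unit direction. The first two terms contribute at most $(1+2^q)\sup|\psi^{(q)}|$, because the map $x\mapsto(\xi_l-\xi_{l+1})_l$ has norm at most 2. The last term contributes $(8P)^{1-q}$ times a directional derivative of $\psi(\|\cdot\|)$. That derivative can be computed in a plane through the origin. There it is bounded, since the function is smooth and equals $\|\cdot\|-\frac14$ outside a disc.

The point $x_*=T\sum_lu_l$ has norm $P$, and $f(x_*)=0$. Let $A=(\|x\|-2P)_+$. The last term of $f$ is at least $A$, and $\|x-x_*\|\le3P+A$. As $f(0)=3T/4$, the level set of $f(0)$ lies in $B(x_*;4P)$. If $\xi_T=0$, then

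$$f(x)\ge|T-\xi_1|+\sum_{l<T}|\xi_l-\xi_{l+1}|-\frac{2T-1}4+A\ge\frac T2+A.$$

By convexity, at such a point,

$$\|\nabla f(x)\|\ge\frac{f(x)}{\|x-x_*\|}\ge\frac{T/2+A}{3P+A}\ge\frac1{6\sqrt T}.\tag{19}$$

Now let every component be $f_i(x)=L_p\beta^{p+1}K_{p+1}^{-1}f(x/\beta)$, where $\beta=\bar D/(4P)$. The assumptions and the level-set condition hold, and $\omega=\|\nabla f_1\|$.

When the method produces $y_j$, with $j<T$, choose $u_{j+1}$ orthogonal to $y_0,\dots,y_j$ and $u_1,\dots,u_j$. This is possible because $n\ge2T$. The terms of the sum with $l\ge j+1$ vanish near $y_j/\beta$. The answers at $y_j$ therefore depend only on $u_1,\dots,u_{j+1}$, so the construction is consistent. All of $y_0,\dots,y_{T-1}$ are orthogonal to $u_T$. Hence (19) gives the claim with $c_p=1/(6\cdot4^pK_{p+1})$. ■

**Remark 3.1** It is essential that $H_k$ is allowed to be small. Suppose that $H_k\succeq h_0\,\mathrm{Id}$ for a fixed $h_0>0$. Take $m=n=1$, $f_1=2\epsilon\psi$ and $x_0>1$. While $x_k\ge1$, we have $\omega(x_k)=2\epsilon$, and any step that lowers the model has length less than $4\epsilon/h_0$. So at least $h_0(x_0-1)/(4\epsilon)$ iterations are needed, whatever the step rule.

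## 4 WCC of the algorithm under strong convexity

We now use restarts. The analysis needs only the following growth condition.

**Assumption 4.1** *There is $\mu>0$ such that $\phi(x)-\phi_*\ge\frac\mu2\operatorname{dist}(x,X_*)^2$ whenever $\phi(x)\le\phi(x_0)$.*

This holds if every $f_i$ is $\mu$-strongly convex, since $\phi$ is then $\mu$-strongly convex. It also implies $D<\infty$.

**Theorem 4.1** *Let Assumptions 2.1, 2.2 and 4.1 and convention (9) hold. Let $\bar\mu=\min\{\mu,2\sigma_0\}$ and $0<\epsilon<s_0$. Algorithm 2.3 with restarts reaches an iterate with $\omega(x_k)\le\epsilon$ and $\phi(x_k)-\phi_*\le2\epsilon^2/\bar\mu$. For $p=1$, the number of iterations is*

$$\mathcal O\Bigg(\Big(\sqrt{\frac{L_1}{\bar\mu}}+\log^2\frac{32L}{\bar\mu}\Big)\log\frac{2s_0}\epsilon+\log\frac{2L_1}{M_0}\Bigg).\tag{20}$$

*For $p\ge2$, it is*

$$\mathcal O\Bigg(\Big(\frac{L_pD^{p-1}}{\bar\mu}\Big)^{\frac2{3p+1}}+\log^2\frac{32L}{\bar\mu}\,\log\frac{2s_0}\epsilon+\log\frac{2L_p}{M_0}\Bigg).\tag{21}$$

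**Proof.** Let $x$ be the iterate at the end of epoch $j$, or $x=x_0$ if $j=0$, and let $d=\operatorname{dist}(x,X_*)$. By Assumption 4.1 and (6),

$$\frac\mu2d^2\le\phi(x)-\phi_*\le s_j\max\{\nu_j,d\}.$$

So either $d\le\nu_j=s_j/\sigma_0$ or $d\le2s_j/\mu$. In both cases,

$$\max\{\nu_j,d\}\le\frac{2s_j}{\bar\mu},\qquad\phi(x)-\phi_*\le\frac{2s_j^2}{\bar\mu}.\tag{22}$$

Epoch $j\ge1$ therefore starts with $\operatorname{dist}(a,X_*)\le4s_j/\bar\mu$ and $\bar r=\nu_j$. By Lemma 3.1, we may apply Lemma 3.4 with

$$R_j=\min\{4D,\ 16s_j/\bar\mu\}.$$

Let $J\le\log(2s_0/\epsilon)$ be the first index with $s_J\le\epsilon$. By Lemma 2.1 and (22), the iterate at the end of epoch $J$ has the required properties. Each squared logarithm in (16) is at most $\log^2(32L/\bar\mu)$.

If $p=1$, each power term in (16) is at most $4\sqrt{L_1/\bar\mu}$. This gives (20).

If $p\ge2$, we use $R_j^p/s_j\le(4D)^p/s_j$ when $s_j\ge\bar\mu D/4$, and $R_j^p/s_j\le(16/\bar\mu)^ps_j^{p-1}$ otherwise. These bounds form two geometric sequences whose terms are at most $4^{p+1}D^{p-1}/\bar\mu$. Hence the power terms add up to $\mathcal O((L_pD^{p-1}/\bar\mu)^\alpha)$, which gives (21). ■

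For strongly convex components, one extra gradient evaluation removes the effect of the initial estimates on the constants.

**Corollary 4.1** *Let each $f_i$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, and let $x_0\notin X_*$. Pick any $x'\ne x_0$, set*

$$M_0=\frac{\|\nabla f_1(x')-\nabla f_1(x_0)\|}{\|x'-x_0\|},$$

*and choose $\Delta_0$ such that $\chi(x_0,\Delta_0)=M_0\Delta_0$. For $0<\epsilon<s_0$, Algorithm 2.3 with $p=1$ and restarts finds an $\epsilon$-Pareto critical iterate in*

$$\mathcal O\Big(\sqrt{L/\mu}\,\log\frac{2s_0}\epsilon\Big)$$

*iterations.*

**Proof.** The function $\chi(x_0,\cdot)$ is continuous and nonincreasing, and it is positive by (6). Hence $\chi(x_0,t)/t$ takes every positive value, and $\Delta_0$ exists. Finding it requires no further evaluations.

With this choice, $\sigma_0=M_0\in[\mu,L]$. So (9) holds with $L_1=L$, and $\bar\mu=\mu$. Both $\log^2(32L/\mu)$ and $\log(2L/M_0)$ are $\mathcal O(\sqrt{L/\mu})$, and the claim follows from (20). ■

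In the bound stated in [20, Theorem 4.2], the proof gives a coefficient of $\log\epsilon^{-1}$ that grows linearly with $L/\mu$. Here it is the square root of that ratio when $p=1$, and a squared logarithm when $p\ge2$.

## 5 Conclusions

For convex multiobjective problems, the complexity of TRMP depends on how its steps are chosen. The usual sufficient decrease condition permits nearly $\epsilon^{-2}$ iterations, even for two strongly convex quadratics. With the steps, model Hessians and parameters of Algorithm 2.3, the same method needs $\mathcal O(\epsilon^{-2/(3p+1)})$ iterations under Assumptions 2.1 and 2.2. This order is optimal for deterministic methods in high dimension. Under strong convexity, the restarted first-order version has a square-root dependence on the condition number.

We do not claim that the dependence on $\epsilon$ in (21) is optimal. It would be interesting to combine the present global bound with local superlinear convergence, and to allow inexact solutions of the auxiliary problems.
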